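# Eigenvalue Clustering Gives $C^2$ Functions the Global Gradient Complexity of Quadratics, up to a Constant per Cluster

Claude

*Autonomous unpublished manuscript*

We consider the equation $\nabla f(x)=0$ when only gradients can be evaluated, $f$ is $C^2$, and the Hessian spectrum lies everywhere in $m$ given intervals not containing zero. Each interval has endpoint ratio at least 2. Neighboring intervals are separated in modulus by a factor of at least 2, or by a large absolute factor if their signs differ. The eigenspaces may move with $x$. We construct a globally convergent method whose cost matches, up to a factor $C^m$, the lower bound for deterministic methods on high-dimensional quadratics with spectrum in the same intervals. For two positive intervals with bounded endpoint ratios, the usual factor $\sqrt\kappa$ becomes $\ln\kappa$. The conclusion fails for $C^1$ piecewise quadratics.

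## 1. Introduction

We study the equation

$$g(x)=0, \tag{1}$$

where $g:R^n\to R^n$ is the gradient of a function $f$ whose values are unavailable. For large $n$, a common choice is a conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g(x_k)+\beta_kd_{k-1}. \tag{2}$$

Huang et al. [1] ran the hybrid formula of Dai and Yuan [2] with two steplength rules that use only $g$: the rule of Dong [3] and the approximate Wolfe conditions of Hager and Zhang [4]. They observed fast convergence on large test problems. Their theory gives $\liminf\|g(x_k)\|=0$ for the first rule, with no rate. See [5] for a later method of this kind.

The speed of conjugate gradients is well understood for quadratics. There it depends on the whole spectrum, and clustered eigenvalues give rates far better than the condition number $\kappa$ suggests [6, 7]. For general smooth strongly convex functions, the optimal cost is of order $\sqrt\kappa\ln(1/\epsilon)$ [8]. This raises a basic question: can a method using only $g$ profit globally from clustering when $f$ is not quadratic?

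Earlier answers are local or need fixed subspaces. Azizian et al. [9] and Goujaud et al. [10] use the shape of the spectrum for linear problems, and near the solution for nonlinear ones. Oymak [11] treats two clusters attached to a fixed pair of weakly coupled subspaces. The closest work is that of Kelner et al. [12]. They assume that $f$ is a sum of $m$ strongly convex functions acting on fixed, unknown, mutually orthogonal subspaces. Up to logarithmic factors, their cost is the product of the square roots of the $m$ condition numbers, and they prove a nearly matching lower bound.

We show that the location of the eigenvalues alone is enough. Let

$$K=\bigcup_{i=1}^m\sigma_i[\mu_i,L_i],\qquad \sigma_i\in\{-1,1\},\quad 0<\mu_1<L_1<\mu_2<\dots<L_m, \tag{3}$$

and put

$$\kappa_i=\frac{L_i}{\mu_i},\qquad \Gamma_i=\frac{\mu_{i+1}}{L_i},\qquad \Lambda=\prod_{i=1}^m\sqrt{\kappa_i}\;\prod_{i=1}^{m-1}\ln\Gamma_i. \tag{4}$$

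Suppose that $\kappa_i,\Gamma_i\ge2$, and that $\Gamma_i$ exceeds an absolute constant wherever the sign changes. If $f$ is $C^2$ and its Hessian spectrum lies in $K$ at every point, then

$$C^m\Lambda\,\lceil\log_2(1/\epsilon)\rceil \tag{5}$$

evaluations of $g$ reduce the error by the factor $\epsilon$ from any starting point (Theorem 15). Here and below, $C$ denotes an absolute constant that may change between occurrences. No fixed splitting, convexity, or modulus of continuity of the Hessian is assumed.

In high dimension, every deterministic method needs $4^{-m}\Lambda\ln(1/\epsilon)$ evaluations already on quadratics (Theorem 16). For fixed $m$, therefore, even the logarithms in (5) are sharp. For example, $K=[1,2]\cup[\kappa/2,\kappa]$ with $\kappa\ge8$ has complexity $\Theta(\ln\kappa\,\ln(1/\epsilon))$ for $\epsilon\le1/2$.

The proof has two main ingredients. First, a gap in the pointwise spectrum forces a global inequality between any two points. Second, this inequality allows a step to be doubled repeatedly, with one correction per doubling, so that a gap of ratio $\Gamma$ is crossed in $O(\ln\Gamma)$ stages.

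Section 2 proves the global inequality and introduces the subproblems. Section 3 describes the method and proves (5). Section 4 examines two classes of hard problems, which show that (5) is sharp and that the $C^2$ hypothesis cannot be dropped. Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the 2-norm, $\theta=10^{-8}$, and $Q=2^{30}$. These constants have not been optimized.

**Assumption 1.** The function $f:R^n\to R$ is $C^2$, $g=\nabla f$, and every eigenvalue of $\nabla^2f(x)$ lies in the set $K$ of (3) for every $x$. Moreover, $\kappa_i\ge2$ and $\Gamma_i\ge2$ for all $i$, and $\Gamma_i\ge4Q^3$ whenever $\sigma_i\ne\sigma_{i+1}$.

For positive $K$, the conditions on the ratios can always be met by enlarging and merging intervals.

*Example 2.* (a) Let $f(x)=f_0(x)+\rho f_1(Bx)$ with $\rho\ge3$. Suppose that the $C^2$ functions $f_0,f_1$ have Hessians between $I$ and $2I$, and that the nonzero singular values of $B$ lie in $[1,2]$. By Weyl's inequalities, Assumption 1 holds with $K=[1,2]\cup[\rho+1,8\rho+2]$, although $f_0$ may couple all the variables.

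(b) Let $A(s)$ be the matrix $\operatorname{diag}(3/2,3\kappa/4)$, $\kappa\ge8$, with its axes rotated through the angle $s$. Put $f(x)=\frac12x^TA(s(x))x$, where $s(x)=\tau\ln(1+\|x\|^2)$ and $0<\tau\le1$. Then $\|\nabla^2f(x)-A(s(x))\|\le C\tau\kappa$. For small $\tau$ the spectrum stays in $[1,2]\cup[\kappa/2,\kappa]$, while the eigenvectors keep turning as $\|x\|$ grows.

We use two classical facts. The first is Hadamard's theorem [13, Theorem 5.3.10]. If $Y:R^n\to R^n$ is $C^1$ and $\|Y'(x)^{-1}\|\le\beta$ for all $x$, then $Y$ is a $C^1$ diffeomorphism of $R^n$. Its inverse is then $\beta$-Lipschitz. In particular, (1) has a unique solution $x^*$, and $\|x-x^*\|\le\|g(x)\|/\mu_1$.

The second is that a convex function $\Phi$ with $L$-Lipschitz gradient $G$ satisfies [8, Theorem 2.1.5]

$$\Phi(x)-\Phi(y)-G(y)^T(x-y)\ge\frac1{2L}\|G(x)-G(y)\|^2. \tag{6}$$

Adding (6) to its counterpart with $x$ and $y$ exchanged gives

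$$(G(x)-G(y))^T(x-y)\ge\frac1L\|G(x)-G(y)\|^2. \tag{7}$$

**Lemma 3.** *Let $f:R^n\to R$ be $C^2$, and suppose that no Hessian of $f$ has an eigenvalue in $(a,b)$. For any $x,y$, put $d=x-y$ and $\Delta=g(x)-g(y)$. Then*

$$f(x)-f(y)-g(y)^Td\le\frac a2\|d\|^2+\frac{\|\Delta-ad\|^2}{2(b-a)}, \tag{8}$$

$$\Big|f(x)-f(y)-\frac12(g(x)+g(y))^Td\Big|\le\frac{(\Delta-ad)^T(\Delta-bd)}{2(b-a)}. \tag{9}$$

*Proof.* Fix $y$, let $c=b-a$, and define

$$\psi(x)=f(x)-f(y)-g(y)^T(x-y)-\frac a2\|x-y\|^2 .$$

Write $u=\nabla\psi$ and $H=\nabla^2\psi$. The spectrum of $H$ avoids $(0,c)$. Hence the Jacobian $H-\frac c2I$ of the map $z(x)=u(x)-\frac c2x$ has an inverse of norm at most $2/c$. By Hadamard's theorem, $z$ is a global coordinate, and we may define

$$\Theta(z(x))=\frac12\|u(x)\|^2-\frac c2\psi(x).$$

The gradient of the right side with respect to $x$ is $(H-\frac c2I)u$. Therefore

$$\nabla\Theta=u,\qquad\nabla^2\Theta=H\Big(H-\frac c2I\Big)^{-1}.$$

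For $\lambda\notin(0,c)$ we have $0\le\lambda/(\lambda-c/2)\le2$. Thus $\Theta$ is convex and its gradient is 2-Lipschitz. Both $\Theta$ and $\nabla\Theta$ vanish at $z(y)$, so (6) gives $\Theta\ge\|u\|^2/4$. This means $\psi\le\|u\|^2/(2c)$, which is (8).

Subtracting $\Delta^Td/2$ from (8) gives (9) without the absolute value. Exchanging $x$ and $y$ gives the other sign. □

Inequality (8) is the interpolation inequality of Taylor et al. [14], which holds when the spectrum lies *inside* $[a,b]$, with its direction reversed. The change of coordinates is a version of the Lewy rotation of a gradient graph; see [15]. The left side of (9) is the trapezoidal error that the approximate Wolfe conditions neglect.

**Definition 4.** A number $\rho\ne0$ is *admissible* if $|\lambda+\rho|\ge|\rho|/2$ for all $\lambda\in K$. For such $\rho$ and any $c\in R^n$, the equation

$$h(x):=g(x)+\rho x-c=0 \tag{10}$$

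has a unique solution $p$. A *$\rho$-solver of cost $T$* is a deterministic procedure which, given any $c$ and $z$, evaluates $g$ at most $T$ times and returns $x$ with

$$\|h(x)\|\le\frac{|\rho|}4\|z-p\|. \tag{11}$$

By Hadamard's theorem, (11) implies $\|x-p\|\le\|z-p\|/2$.

**Definition 5.** A *model problem* consists of a $C^2$ function $\Phi$ with $\|\nabla^2\Phi\|\le1$, a zero $p$ of $G=\nabla\Phi$, and a deterministic *probe*. Given $y$, the probe returns a point $y'$ with $\|y'-y\|\le\theta\|G(y)\|$, together with $\tilde G(y):=G(y')$. In particular,

$$\|\tilde G(y)-G(y)\|\le\theta\|G(y)\|. \tag{12}$$

A solver for one shift turns the equation for another shift into a model problem.

**Lemma 6.** *Let Assumption 1 hold, let $\rho$ and $R$ be admissible, and let $\ell=R-\rho$ satisfy $|\ell|\ge|R|/2$. Suppose that*

$$K(\rho,R):=\Big\{\frac{\lambda+\rho}{\lambda+R}:\lambda\in K\Big\}\subset[-\nu,\nu],\qquad1\le\nu\le2 .$$

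*With $h$ and $p$ as in* (10), *let $P(y)$ solve $h(x)+\ell(x-y)=0$, and put $G(y)=(y-P(y))/\nu$.*

*(i) $G$ is the gradient of a $C^2$ function with Hessian spectrum in $K(\rho,R)/\nu$, and $G(p)=0$.*

*(ii) An $R$-solver of cost $T\ge1$ provides a probe of cost at most $29T$. The probe at $y$ also yields a point $x$ with $\|h(x)\|\le\nu(1+\theta)|\ell|\,\|G(y)\|$.*

*Proof.* The map $Y(x)=x+h(x)/\ell$ has Jacobian $(H+RI)/\ell$, where $H=\nabla^2f(x)$. It is a diffeomorphism by Hadamard's theorem, and $P=Y^{-1}$. The Jacobian of $\nu G$ is

$$I-\ell(H+RI)^{-1}=(H+\rho I)(H+RI)^{-1},$$

which is symmetric and continuous. Since $Y(p)=p$, (i) follows.

For (ii), apply the $R$-solver 28 times to $g(x)+Rx=c+\ell y$, starting from $y$. The initial distance to the solution is $\nu\|G(y)\|$. The residual at the final point $x$ is $\ell(Y(x)-y)$. Hence $y'=Y(x)$ satisfies

$$\|y'-y\|\le\frac{|R|}{4|\ell|}\,2^{-27}\nu\|G(y)\|\le\theta\|G(y)\|.$$

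One more evaluation gives $y'$ and $G(y')=h(x)/(\nu\ell)$. The bound on $h(x)$ follows from (12). □

## 3. Algorithm and Its Convergence

We first describe three procedures for model problems, each started from a point $z$. The first crosses a cluster, the second crosses a gap, and the third changes the sign of the shift. We then analyze them and assemble the full method. The parameter $\mu\in(0,1]$ will be a lower bound for the spectrum of $\nabla^2\Phi$.

**Algorithm 7** (crossing a cluster).

*Step 0.* Set $x_0=v_0=z$, $A_0=0$, $N=\lceil91/\sqrt\mu\rceil$, and $k:=0$.

*Step 1.* Set $a=(k+1)/4$, $A_{k+1}=A_k+a$, and $y=(A_kx_k+av_k)/A_{k+1}$. Probe at $y$.

*Step 2.* Set $x_{k+1}=y'-G(y')$, $v_{k+1}=v_k-aG(y')$, and $k:=k+1$. If $k=N$, return $x_N$. Otherwise go to Step 1.

**Algorithm 8** (crossing a gap).

*Step 0.* Set $x:=z$, $i:=0$, $j:=0$, and $J=\lceil10^6\ln(8/\mu)\rceil$. Let $t_k=128\cdot2^k$, and let $k_*$ be the largest $k$ with $t_k\le1/(100\mu)$.

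*Step 1.* Set $d=\tilde G(x)$. If

$$\|\tilde G(x-d)\|\ge(1-10^{-6})\|d\|, \tag{13}$$

call $x$ *stalled* and go to Step 2. Otherwise set $x:=x-d$ and $j:=j+1$. Return $x$ if $j=J$, and repeat Step 1 if not.

*Step 2.* Set $i:=i+1$. If $i=8000$, return $x$.

*Step 3.* Compute

$$w_0=-128d,\qquad w_{k+1}=2w_k-\tilde G(x+2w_k)\quad(0\le k<k_*). \tag{14}$$

Set $x:=x+w_{k_*}$ and $j:=0$, and go to Step 1.

**Algorithm 9** (changing sign). Return $z-\big[\tilde G(z+\tilde G(z))-\tilde G(z)\big]$.

*Remark 10.* Algorithm 7 is Nesterov's method with relative errors of the kind used by Monteiro and Svaiter [16]. Recurrence (14) resembles the direction update in (2) with $\beta_k=2$. Alternating extrapolation with correction goes back to the ravine method of Gelfand and Tsetlin [17]. The difference in Algorithm 9 is the one used for symmetric equations by Li and Fukushima [18].

**Lemma 11.** *If the Hessian spectrum of a model problem lies in $[\mu,1]$, then Algorithm 7 returns $x_N$ with $\|x_N-p\|\le\|z-p\|/32$.*

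*Proof.* At iteration $k$, put $s=G(y')$ and $l(w)=\Phi(y')+s^T(w-y')$. Then $l\le\Phi$. We have $\Phi(x_{k+1})\le\Phi(y')-\|s\|^2/2$ and $\|y-y'\|\le2\theta\|s\|$. Hence

$$l(y)\ge\Phi(x_{k+1})+\tfrac14\|s\|^2 .$$

On the other hand,

$$A_{k+1}l(y)=A_kl(x_k)+al(v_k)\le A_k\Phi(x_k)+a\Phi(p)+as^T(v_k-p),$$

and

$$2as^T(v_k-p)=\|v_k-p\|^2-\|v_{k+1}-p\|^2+a^2\|s\|^2 .$$

Since $A_k=k(k+1)/8$, we have $2a^2\le A_{k+1}$. It follows that $A_k(\Phi(x_k)-\Phi(p))+\frac12\|v_k-p\|^2$ is nonincreasing. Strong convexity gives $\|x_N-p\|^2\le8\|z-p\|^2/(\mu N^2)$. □

The next lemma is the main step.

**Lemma 12.** *Suppose that the Hessian spectrum of a model problem lies in $[\mu,2\mu]\cup[1-\theta,1]$, where $0<\mu\le\theta$. Then Algorithm 8 uses at most $C\ln(1/\mu)$ probes and returns $x$ with*

$$\|G(x)\|\le\frac\mu4\|z-p\|. \tag{15}$$

*Proof.* Define

$$\delta(x,y)=\Phi(x)-\Phi(y)-G(y)^T(x-y)-\tfrac12\|G(x)-G(y)\|^2 .$$

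Apply (6) with $L=1$, and (8) with $a=2\mu$ and $b=1-\theta$. Here $1/(b-a)\le1+4\theta$, and convexity gives $\|\Delta-ad\|^2\le\|\Delta\|^2+a^2\|d\|^2$. We obtain

$$0\le\delta(x,y)\le2\theta\|G(x)-G(y)\|^2+2\mu\|x-y\|^2 . \tag{16}$$

In Parts 1–3, $x$ is fixed, $\gamma=\|G(x)\|$, and $u(w)=G(x+w)-G(x)$.

*Part 1 (doubling).* Applying (7) to the two halves of the segment from $x$ to $x+2w$ gives

$$\begin{aligned}u(2w)^T(2w)&\ge2\|u(2w)-u(w)\|^2+2\|u(w)\|^2\\&=\|u(2w)\|^2+\|u(2w)-2u(w)\|^2 .\end{aligned}$$

The left side equals $\|u(2w)\|^2+\delta(x+2w,x)+\delta(x,x+2w)$. By (16),

$$\|u(2w)-2u(w)\|^2\le4\theta\|u(2w)\|^2+16\mu\|w\|^2 .$$

Consequently, for every $w$,

$$\|u(2w)\|\le3\|u(w)\|+5\sqrt\mu\,\|w\|. \tag{17}$$

*Part 2 (correction).* For any $y$, let $\hat y=y-G(y)$. Inequality (7) for the pair $y,\hat y$ reads

$$\|G(\hat y)\|^2\le G(y)^TG(\hat y). \tag{18}$$

Expanding the definition of $\delta$ gives the identity

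$$\delta(\hat y,x)=\delta(\hat y,y)+\delta(y,x)-(G(y)-G(x))^TG(\hat y).$$

Its left side is nonnegative. Together with (18), this yields

$$\|G(\hat y)\|^2\le\gamma\|G(\hat y)\|+\delta(\hat y,y)+\delta(y,x).$$

Take $y=x+2w$. By (16), $\delta(\hat y,y)\le4\theta\|G(y)\|^2$ and $\delta(y,x)\le2\theta\|u(2w)\|^2+8\mu\|w\|^2$. Therefore

$$\|G(\hat y)\|\le\gamma+2\sqrt\theta\,\|G(y)\|+2\sqrt\theta\,\|u(2w)\|+\sqrt{8\mu}\,\|w\|.$$

Let $w^+=2w-\tilde G(y)$. By (12), $\|u(w^+)\|\le\gamma+\|G(\hat y)\|+\theta\|G(y)\|$. Using $\|G(y)\|\le\gamma+\|u(2w)\|$, (17), and $\sqrt\theta=10^{-4}$, we get

$$\|u(w^+)\|\le3\gamma+\tfrac12\|u(w)\|+3\sqrt\mu\,\|w\|. \tag{19}$$

*Part 3 (progress from a stalled point).* Suppose that $x$ is stalled. By (12) and (13),

$$\|G(\hat x)\|\ge(1-10^{-6}-3\theta)\gamma .$$

By (18), $\|G(\hat x)-G(x)\|^2\le\gamma^2-\|G(\hat x)\|^2$. Since $\|x-d-\hat x\|\le\theta\gamma$, it follows that $\|u(-d)\|\le\gamma/500$. Seven applications of (17) give

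$$\|u(w_0)\|\le3^7\Big(\frac\gamma{500}+5\sqrt\mu\,\|d\|\Big)\le6\gamma .$$

We show by induction that, for $0\le k\le k_*$,

$$\Big\|\frac{w_k}{t_k}+G(x)\Big\|\le\frac\gamma4,\qquad\|u(w_k)\|\le(6+4\sqrt\mu\,t_k)\gamma . \tag{20}$$

Both bounds hold for $k=0$. Assume them up to an index $k<k_*$. Then $\|w_j\|\le2t_j\gamma$ for $j\le k$, and (19) gives

$$\|u(w_{k+1})\|\le(6+8\sqrt\mu\,t_k)\gamma=(6+4\sqrt\mu\,t_{k+1})\gamma .$$

For $j\le k$, inequalities (12) and (17) give

$$\|\tilde G(x+2w_j)\|\le(1+\theta)(19+22\sqrt\mu\,t_j)\gamma\le(20+24\sqrt\mu\,t_j)\gamma .$$

Divide step $j$ of (14) by $t_{j+1}$ and sum over $j\le k$. This yields

$$\Big\|\frac{w_{k+1}}{t_{k+1}}+G(x)\Big\|\le\Big(\theta+\frac{20}{128}+12k_*\sqrt\mu\Big)\gamma\le\frac\gamma4,$$

because $k_*\sqrt\mu\le\sqrt\mu\log_2(1/\mu)\le0.003$. This proves (20).

Now let $w=w_{k_*}$ and $t=t_{k_*}$, so that $1/200<\mu t\le1/100$. By (16) and (20),

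$$\begin{aligned}\Phi(x+w)-\Phi(x)&\le G(x)^Tw+\|u(w)\|^2+2\mu\|w\|^2\\&\le\Big(-\frac34t+72+40\mu t^2\Big)\gamma^2\le-\frac{t\gamma^2}4\le-\frac{\gamma^2}{800\mu}.\end{aligned}$$

Write $E(x)=\Phi(x)-\Phi(p)$. Strong convexity gives $E(x)\le\gamma^2/(2\mu)$. Thus every stalled point satisfies

$$\|G(x)\|^2\le800\mu E(x),\qquad E(x+w_{k_*})\le\Big(1-\frac1{400}\Big)E(x). \tag{21}$$

*Part 4 (termination).* A step $x:=x-d$ changes $\Phi$ by at most $\frac12(\|d-G(x)\|^2-\|G(x)\|^2)\le0$. Hence $E$ never increases. At every iterate, (6) then gives $\|G(x)\|^2\le2E(z)\le\|z-p\|^2$.

If the algorithm returns in Step 1, then $\|\tilde G\|$ has decreased by the factor $1-10^{-6}$ in each of $J$ consecutive steps. Thus $\|G(x)\|\le2(1-10^{-6})^J\|z-p\|$, which gives (15).

Suppose instead that it returns in Step 2, and let $\bar x$ be the first stalled point. The map $x\mapsto x-G(x)$ is nonexpansive and fixes $p$. So each step before $\bar x$ increases the distance to $p$ by at most $\theta\|G(x)\|$. These increases sum to at most $2\theta\cdot10^6\|G(z)\|\le\|z-p\|$. Hence $\|\bar x-p\|\le2\|z-p\|$.

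Convexity gives $E(\bar x)\le\|G(\bar x)\|\,\|\bar x-p\|$. Combining this with (21), we obtain

$$E(\bar x)\le800\mu\|\bar x-p\|^2\le3200\mu\|z-p\|^2 .$$

At the 8000th stalled point, (21) therefore yields

$$\|G(x)\|^2\le800\cdot3200\,e^{-7999/400}\mu^2\|z-p\|^2\le\frac{\mu^2}{16}\|z-p\|^2 .$$

In either case, the number of probes is at most $8000(2J+k_*)$. □

**Lemma 13.** *If every Hessian eigenvalue of a model problem has modulus in $[1-\theta,1]$, then Algorithm 9 returns $y$ with $\|y-p\|\le\|z-p\|/32$.*

*Proof.* Let $D(x,y)=\Phi(x)-\Phi(y)-\frac12(G(x)+G(y))^T(x-y)$. Inequality (9) with $b=-a=1-\theta$ gives

$$|D(x,y)|\le\theta\|x-y\|^2,\qquad\|G(x)-G(y)\|\ge(1-\theta)\|x-y\|.$$

Put $e=z-p$, $s=G(z)$, and $v=G(z+s)-s$. Then $\|v\|\le\|s\|\le\|e\|$, and

$$D(z+s,z)+D(p,z+s)+D(z,p)=\tfrac12\big(v^Te-\|s\|^2\big).$$

Hence $v^Te\ge\|s\|^2-12\theta\|e\|^2\ge(1-14\theta)\|e\|^2$, and so $\|v-e\|^2\le28\theta\|e\|^2$. By (12), the bracket in Algorithm 9 differs from $v$ by at most $5\theta\|e\|$. Finally, $\sqrt{28\theta}+5\theta<1/32$. □

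We now convert these lemmas into solvers. The continuation used in Case A below is the recursive regularization of [19, 20].

**Theorem 14.** *Let Assumption 1 hold, let $\sigma\in\{-1,1\}$ and $r,R>0$, and suppose that a $\sigma R$-solver of cost $T\ge1$ is given.*

*(A) If $R/r\ge2$ is a power of 2 and $\sigma K\cap(-2R,-r/2)=\emptyset$, there is a $\sigma r$-solver of cost $C\sqrt{R/r}\,T$.*

*(B) If $R\ge Qr$ and no $\lambda\in K$ satisfies $r/Q<|\lambda|<QR$, there is a $\sigma r$-solver of cost $C\ln(R/r)\,T$.*

*(C) If no $\lambda\in K$ satisfies $R/Q<|\lambda|<QR$, there is a $(-\sigma R)$-solver of cost $CT$.*

*Each construction stores a bounded number of additional vectors.*

*Proof.* Multiplying the equations by $\sigma$, we may take $\sigma=1$.

*Case A.* Every $\rho\in[r,R]$ is admissible. Considering $\lambda\ge-r/2$ and $\lambda\le-2R$ separately gives

$$K(\rho,R')\subset\Big[\frac{\rho}{2R'},\,2\Big]\qquad(r\le\rho<R'\le R). \tag{22}$$

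Let $r\le\rho\le R/2$. Apply Lemma 6 with $\nu=2$, and Lemma 11 with $\mu=\rho/(4R)$. This gives a procedure that divides the distance to the solution of (10) by 32, at cost $C\sqrt{R/\rho}\,T$.

Write $R=2^Sr$ and $\rho_j=2^jr$. Put $h_0(x)=g(x)+rx-c$ and $x_{-1}=z$. For $0\le j<S$, obtain $x_j$ by applying that procedure to $h_j$ from $x_{j-1}$, and set

$$h_{j+1}(x)=h_j(x)+\rho_j(x-x_j).$$

Thus $h_j$ has shift $\rho_j$. Obtain $x_S$ by applying the $R$-solver to $h_S$ from $x_{S-1}$. The costs form a geometric series with sum at most $C\sqrt{R/r}\,T$.

Let $p_j$ be the zero of $h_j$, and let $e_j=\|x_j-p_j\|$. Lemma 6(i) and (22), applied to the shifts $\rho_j$ and $2\rho_j$, give $\|x_j-p_{j+1}\|\le2e_j$. Hence

$$e_0\le\frac{\|z-p_0\|}{32},\qquad e_{j+1}\le\frac{e_j}{16}\quad(j+1<S),\qquad e_S\le e_{S-1}.$$

It follows that $\|x_{j+1}-x_j\|\le3e_j$ and $\|x_S-x_j\|\le4e_j$. Also, $\|h_S(x_S)\|\le\rho_{S-1}e_{S-1}$ by (11). Therefore

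$$\|h_0(x_S)\|\le\|h_S(x_S)\|+\sum_{j<S}\rho_j\|x_S-x_j\|\le5\sum_{j<S}\rho_je_j\le6re_0\le\frac r4\|z-p_0\|.$$

*Case B.* The shift $r$ is admissible. Put $\nu=1+2/Q$ and $\mu=2r/(3R)\le\theta$. The number $(\lambda+r)/(\nu(\lambda+R))$ lies in $[\mu,2\mu]$ when $|\lambda|\le r/Q$. It lies in $[1-4/Q,1]\subset[1-\theta,1]$ when $|\lambda|\ge QR$.

Lemma 12 thus applies to the model problem of Lemma 6. One more probe at its output gives $x$ with

$$\|h(x)\|\le\nu(1+\theta)R\,\frac\mu4\|z-p\|\le\frac r4\|z-p\|.$$

*Case C.* The shift $-R$ is admissible, and each element of $K(-R,R)$ is within $2/(Q-1)$ of $1$ or $-1$. With $\nu=1+3/Q$, Lemma 13 applies. One more probe gives $x$ with

$$\|h(x)\|\le\nu(1+\theta)\,2R\,\frac{\|z-p\|}{32}\le\frac R4\|z-p\|.$$

The storage claim follows by inspection of the procedures. □

**Theorem 15.** *Let Assumption 1 hold, and let $K$ be given. There is a deterministic method which evaluates only $g$, stores $O(m)$ vectors, and has the following property. For every $x_0\in R^n$ and $0<\epsilon<1$, it finds $x$ with $\|x-x^*\|\le\epsilon\|x_0-x^*\|$ in at most*

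$$C^m\Lambda\,\lceil\log_2(1/\epsilon)\rceil$$

*evaluations.*

*Proof.* Merge all neighboring intervals with $\Gamma_i<4Q^3$. Such intervals have the same sign, and each merger multiplies $\Lambda$ by at most an absolute constant. We may therefore assume that $\Gamma_i\ge4Q^3$ for all $i$.

Choose integer powers of 2 satisfying

$$\frac{\mu_i}{2Q}<r_i\le\frac{\mu_i}Q,\qquad QL_i\le R_i<2QL_i .$$

Then $R_i/r_i\le4Q^2\kappa_i$ and $Q\le r_{i+1}/R_i\le\Gamma_i$. All the shifts $\pm r_i$ and $\pm R_i$ are admissible.

For $\rho=\sigma_mR_m$, the formula $x=(c-g(z))/\rho$ is a $\rho$-solver of cost 1. Indeed, $\|x-p\|\le\|z-p\|/Q$, and so

$$\|h(x)\|=\|g(x)-g(z)\|\le2L_m\|z-p\|\le\frac{|\rho|}4\|z-p\|.$$

For $i=m,m-1,\dots,1$, apply Theorem 14 as follows.

1. Pass from $\sigma_iR_i$ to $\sigma_ir_i$ by (A). Its hypothesis holds because all other clusters have moduli at most $r_i/2$ or at least $2R_i$. The cost is multiplied by at most $C\sqrt{\kappa_i}$.
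2. If $i>1$, pass from $\sigma_ir_i$ to $\sigma_iR_{i-1}$ by (B). The cost is multiplied by at most $C\ln\Gamma_{i-1}$.
3. If $i>1$ and $\sigma_{i-1}\ne\sigma_i$, pass to $\sigma_{i-1}R_{i-1}$ by (C). The cost is multiplied by at most $C$.

The result is a $\sigma_1r_1$-solver of cost $C^m\Lambda$ that stores $O(m)$ vectors.

Given an iterate $y$, apply this solver twice, starting from $y$, to $g(x)+\sigma_1r_1(x-y)=0$. Let $p$ be the exact solution and $x$ the output. Then

$$\|x-p\|\le\frac{\|y-p\|}4,\qquad\|p-x^*\|\le\frac{\|g(p)\|}{\mu_1}\le\frac{\|y-p\|}Q .$$

Consequently,

$$\|x-x^*\|\le\frac{1/4+1/Q}{1-1/Q}\,\|y-x^*\|\le\frac12\|y-x^*\|.$$

Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem. □

## 4. Worst-Case Test Problems

We test Theorem 15 against two classes of hard problems. In this section, a *method* is any deterministic procedure that makes $N\ge1$ adaptive evaluations of $g$ at points $z_1,\dots,z_N$ and outputs $z_{N+1}$. By translation, we take $x_0=0$.

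Both proofs use the standard resisting rotation [21], which chooses orthonormal vectors $u_1,\dots,u_M$ during the run. For $t\le N$, once $z_t$ is known, $u_t$ is chosen orthogonal to $z_1,\dots,z_t$. The remaining vectors are chosen orthogonal to $z_1,\dots,z_{N+1}$. This is possible if $n\ge M+N+1$. It defines a consistent problem provided that $g(z_t)$ depends only on $u_1,\dots,u_t$.

### 4.1. Quadratic Problems

For positive $K$, a bound of the following form is due to Kelner et al. [12]. Its proof uses the classical link with Green's functions [7]; see [22] for a recent application of that link. We include a short proof that allows both signs.

**Theorem 16.** *Let $K$ be as in* (3), *with $\kappa_i,\Gamma_i\ge2$. For every method and every $n\ge3N+2$, there is a quadratic with Hessian spectrum in $K$ and $\|x_0-x^*\|=1$ such that*

$$\|z_{N+1}-x^*\|\ge\exp(-4^mN/\Lambda).$$

*Thus relative error $\epsilon$ requires $N\ge4^{-m}\Lambda\ln(1/\epsilon)$ in such dimensions.*

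*Proof.* For complex $\zeta$, define $V_i(\zeta)\ge0$ by

$$\cosh V_i(\zeta)=\frac{|\zeta-\sigma_i\mu_i|+|\zeta-\sigma_iL_i|}{L_i-\mu_i}.$$

This is the Green's function of the $i$th interval. It vanishes on that interval, is harmonic outside it, and grows like $\ln|\zeta|$.

If $|\zeta|\le\mu_i$, then $\cosh V_i\le1+8/\kappa_i$, so $V_i\le4/\sqrt{\kappa_i}$. If $|\zeta|=\mu_{i+1}$, then $\cosh V_i\ge2\Gamma_i-1$, so $V_i\ge\ln\Gamma_i$.

Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $N$ with $P(0)=1$. For $P\in\mathcal P$, put

$$W=\frac1N\ln\frac{|P|}{\max_K|P|},\qquad W_i=\max\Big\{0,\max_{|\zeta|\le\mu_i}W(\zeta)\Big\}.$$

The function $W$ is subharmonic and nonpositive on $K$. The maximum principle outside the last interval gives $W\le V_m$. Inside the disc $|\zeta|<\mu_{i+1}$ with the $i$th interval removed, it gives $W\le W_{i+1}V_i/\ln\Gamma_i$. Hence

$$W_m\le\frac4{\sqrt{\kappa_m}},\qquad W_i\le\frac{4W_{i+1}}{\sqrt{\kappa_i}\,\ln\Gamma_i}.$$

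Thus $W(0)\le4^m/\Lambda$, which means $\max_K|P|\ge\eta:=\exp(-4^mN/\Lambda)$.

For a probability measure $\pi$ on $K$, the quantity $\int P^2d\pi$ is continuous and convex in $P$, and continuous and linear in $\pi$. These measures form a weakly compact convex set, so the minimax theorem [23] gives

$$\max_\pi\inf_{P\in\mathcal P}\int P^2d\pi=\inf_{P\in\mathcal P}\max_KP^2\ge\eta^2 .$$

By Carathéodory's theorem, we can keep the first $2N$ moments of a maximizing measure while reducing it to $M\le2N+1$ distinct atoms $\lambda_j\in K$, with weights $\pi_j>0$. We have $M>N$, since otherwise some $P\in\mathcal P$ would vanish at all the atoms.

Put $H=\operatorname{diag}(\lambda_j)$ and $\xi=(\sqrt{\pi_j})$. Then $\|\xi\|=1$, and $\|P(H)\xi\|\ge\eta$ for all $P\in\mathcal P$. Choose an orthonormal basis $v_1,\dots,v_M$ with

$$\operatorname{span}(v_1,\dots,v_t)=\operatorname{span}(H\xi,\dots,H^t\xi)\qquad(t\le N).$$

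Define $U$ by $Uv_t=u_t$, and let

$$g(x)=\big(UHU^T+\lambda_1(I-UU^T)\big)(x-U\xi).$$

The resisting rotation ensures that $U^Tz_t\in\operatorname{span}(v_1,\dots,v_{t-1})$. Hence $g(z_t)$ depends only on $u_1,\dots,u_t$. Finally, $x^*=U\xi$, and $\xi-U^Tz_{N+1}=P(H)\xi$ for some $P\in\mathcal P$. Thus $\|z_{N+1}-x^*\|\ge\eta$. □

### 4.2. Piecewise Quadratic Problems

It is not enough for the spectral condition to hold almost everywhere. We show this with a smoothed maximum function of the kind used by Guzmán and Nemirovski [24].

**Theorem 17.** *Let $2N\le\sqrt\kappa$ and $n\ge3N+1$. For every method, there is a strongly convex, $C^1$, piecewise quadratic function whose Hessian has only the eigenvalues $1$ and $\kappa$ on each piece, and for which*

$$\|z_{N+1}-x^*\|>\tfrac14\|x_0-x^*\|.$$

*Proof.* Let $M=2N$, and let $\Sigma$ be the probability simplex in $R^M$. Put

$$f(x)=\frac12\|x\|^2+(\kappa-1)\max_{q\in\Sigma}\Big\{\sum_{i=1}^Mq_i(u_i^Tx-i)-\frac12\|q\|^2\Big\}.$$

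Then $g(x)=x+(\kappa-1)\sum_iq_i(x)u_i$, where $q(x)$ is the projection of $(u_i^Tx-i)_i$ onto $\Sigma$. Projection onto a polytope is piecewise affine, and its Jacobians are orthogonal projectors. This proves the assertion about the eigenvalues.

We have $q_i(x)=\max\{u_i^Tx-i-\tau,0\}$ for a scalar $\tau$. At $x=z_t$, the relations $u_t^Tz_t=0$ and $q_t\le1$ give $\tau\ge-t-1$. Hence $q_i(z_t)=0$ for $i>t$, and $g(z_t)$ depends only on $u_1,\dots,u_t$.

Direct substitution shows that

$$x^*=-(\kappa-1)\sum_iq_i^*u_i,\qquad q_i^*=\frac1M+\frac{(M+1)/2-i}{\kappa}\in\Big[\frac1{2M},\frac3{2M}\Big].$$

The last $N$ components carry at least one tenth of $\|x^*\|^2$, and the output is orthogonal to them. Thus $\|z_{N+1}-x^*\|\ge\|x^*\|/\sqrt{10}$. □

## 5. Conclusions

Under Assumption 1, eigenvalue clustering speeds up the solution of (1) globally, even when the eigenspaces move and $f$ cannot be evaluated. For deterministic methods in high dimension, the worst-case cost agrees with that for quadratics up to a constant factor per cluster. The $C^2$ hypothesis matters: two positive clusters with bounded endpoint ratios cost $O(\ln\kappa)$ evaluations per constant error reduction for $C^2$ functions, but $\Omega(\sqrt\kappa)$ for $C^1$ piecewise quadratics.

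These are complexity results. The method needs the cluster endpoints, its constants are far too large for practical use, and we prove nothing about the classical choices of $\beta_k$ in (2). Whether one of those choices attains (5) remains open. So does the case of positive and negative clusters whose moduli are close or overlap.
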